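# Asymptotic Minimum Time for a Controlled Sweeping Process with One Tug and Many Well-Separated Equal Barges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve, to leading order in the number of vessels, a free-time problem for the sweeping process of nonoverlapping unit-diameter disks in the plane. One disk, the tug, has thrust at most one. The other $n$ disks, the barges, move only when pushed. The initial and terminal configurations lie in a disk of radius $L$, and in each of them the vessels are at least 100 diameters apart. If $n\to\infty$ and $L/n\to0$, the minimum time equals the barycentric weak transport cost between the two configurations, up to $o(nL)$. In particular, relabeling the barges or spreading them out in the convex order costs nothing to leading order. If $n\to\infty$ and $L/n\to\infty$, the minimum time instead equals the sum of the barges' displacements, up to $o(nL)$. Both formulas come with explicit error bounds and remain valid when the unit thrust may be shared among all vessels. We apply them to a free-time Mayer problem for marine surface vehicles.

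## I. Introduction and Problem Formulation

Moreau's *sweeping process* [1], with a fixed constraint set $A$ and an external input $u$, is the differential inclusion
$$
\dot x(t)\in-N\big(x(t);A\big)+u(t)\quad\text{a.e. }t\in[0,T].\tag{1}
$$
When $A$ is the set of nonoverlapping configurations of disks, it models crowds [2] and fleets of marine vehicles [3].

Cao, Khalil, Mordukhovich, D. Nguyen, T. Nguyen and Pereira [4] formulated a free-time control problem for this dynamics. They derived discrete optimality conditions for polyhedral sets, computed an example in which one vessel pushes another, and proposed to study fleets of many vessels. Necessary conditions with free time are now available for polyhedral and prox-regular sets [5]–[8]. The minimum time function has also been studied by Hamilton–Jacobi methods [9]. However, the explicit solutions we know of concern two or three agents; see [4], [6], [10]. Related work treats the rearrangement of many independently driven robots [11] and the steering of a set by one agent that repels at a distance [12]. To our knowledge, no formula for the optimal time of a large fleet driven through contacts has been published.

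We consider $n+1$ disks of unit diameter with the exact, nonconvex constraint set
$$
A:=\big\{x=(x_0,\dots,x_n)\in(\mathbb R^2)^{n+1}\ \big|\ |x_i-x_j|\ge1\text{ for }i\ne j\big\}.
$$
Vessel $0$ is the *tug*, and vessels $1,\dots,n$ are the *barges*. Given $a,b\in A$, problem $(P)$ is to minimize $T$ over the solutions of (1) with
$$
x(0)=a,\qquad x(T)=b,\qquad u(t)\in U\ \text{ a.e.}
$$
The principal case is $U=U_{\rm tug}:=\{(u_0,0,\dots,0)\mid|u_0|\le1\}$, in which two scalar controls steer $2n+2$ state variables.

**Definition 1.1.** The *minimum time* $\mathcal T(a,b)$ is the infimum of $T$ in $(P)$.

A tug pushing a straight train of $l$ barges has speed $1/(l+1)$. This suggests that $\mathcal T(a,b)$ is close to
$$
S(a,b):=\sum_{i=1}^n|a_i-b_i|.
$$
For well-separated endpoints in a disk of radius $L$, we show that this guess is right when $L\gg n$ and wrong in general when $L\ll n$. In the latter range the tug can build levers out of the barges, and the minimum time is given by a weak optimal transport cost. Our approach is to prove lower bounds for all trajectories and to construct exact trajectories that match them.

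Section II lists the assumptions, and Section III collects the tools. The main theorem is stated in Section IV and proved in Section V. Section VI applies it to the marine vehicle model. Section VII discusses its limits and some open questions.

## II. Standing Assumptions

Let $B_r$ be the closed disk of radius $r$ about the origin, and let $n\ge1$. We impose the following assumptions.

- **(H1)** The control set satisfies $U_{\rm tug}\subset U\subset\{u\mid\sum_{i=0}^n|u_i|\le1\}$.
- **(H2)** The points $a_i,b_i$, $0\le i\le n$, belong to $B_L$.
- **(H3)** We have $|a_i-a_j|\ge100$ and $|b_i-b_j|\ge100$ whenever $i\ne j$.

Conditions (H2) and (H3) concern the endpoints only. In between, the vessels may touch and may leave $B_L$. The two conditions give $L\ge50$, and comparing areas yields
$$
n\le L^2/625.\tag{2}
$$
The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

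## III. Tools of Variational Analysis and Optimal Transport

The set $A$ is uniformly prox-regular, and its normal cone is generated by the negative gradients of the active distance constraints [2]. Hence (1) has a unique absolutely continuous solution for each initial state and each bounded measurable control [13]. An absolutely continuous curve in $A$ is that solution exactly when, for a.e. $t$,
$$
\dot x_i=u_i+\sum_{j\ne i}\lambda_{ij}(x_i-x_j),\qquad\lambda_{ij}=\lambda_{ji}\ge0,\qquad\lambda_{ij}=0\ \text{ if }|x_i-x_j|>1.\tag{3}
$$

Define the *weak transport cost*
$$
W(a,b):=\sup\Big\{\sum_{i=1}^n\big(\psi(a_i)-\psi(b_i)\big)\ \Big|\ \psi:\mathbb R^2\to\mathbb R\text{ is convex and 1-Lipschitz}\Big\}.
$$
It satisfies $0\le W\le S$. It does not depend on the labels, and it is not symmetric in $a$ and $b$. We use the same notation for any two lists of equal length. The next statement is the discrete case of a duality theorem of Gozlan, Roberto, Samson and Tetali [14]. We include its short proof.

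**Proposition 3.1.** *One has $W(a,b)=\min_P\sum_i|a_i-\sum_jP_{ij}b_j|$, where $P$ runs over the doubly stochastic matrices.*

*Proof.* Jensen's inequality gives "$\le$". By the minimax theorem, the minimum equals
$$
\sum_i\langle z_i,a_i\rangle-\max_P\sum_{i,j}P_{ij}\langle z_i,b_j\rangle
$$
for some $z_i\in B_1$. By linear programming duality, the last maximum equals $\sum_i\beta_i+\sum_j\gamma_j$ for some numbers with $\beta_i+\gamma_j\ge\langle z_i,b_j\rangle$. The function $\psi(y)=\max_i(\langle z_i,y\rangle-\beta_i)$ is convex and 1-Lipschitz. It satisfies $\psi(a_i)\ge\langle z_i,a_i\rangle-\beta_i$ and $\psi(b_j)\le\gamma_j$, which gives "$\ge$". ∎

We also use a proximal map known from convex clustering [15]. For $\xi\in\mathbb R^{n+1}$, let $\Psi(\xi)$ be the minimizer over $y\in\mathbb R^{n+1}$ of
$$
\tfrac12\sum_i(y_i-\xi_i)^2+\sum_{i<j}|y_i-y_j|.
$$

**Proposition 3.2.** *The map $\Psi$ has the following properties:*

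1. $|\Psi_i(\xi)-\xi_i|\le n$.
2. *If $|\xi_i-\xi_j|\le2$, then $\Psi_i(\xi)=\Psi_j(\xi)$.*
3. $\|\Psi(\xi)-\Psi(\xi')\|_1\le\|\xi-\xi'\|_1$.

*Proof.* Put $y=\Psi(\xi)$. Optimality means that $\xi_i=y_i+\sum_{j\ne i}g_{ij}$, where $g_{ij}=-g_{ji}$ is a subgradient of $|\cdot|$ at $y_i-y_j$. This gives 1.

If $y_i>y_j$, then $g_{ij}=1$ and $g_{il}\ge g_{jl}$ for all other $l$. Thus $\xi_i-\xi_j>2$, which gives 2.

For 3, let $y',g'$ correspond to $\xi'$, and put $\omega_i=\operatorname{sgn}(y_i-y_i')$. Then
$$
\sum_i\omega_i(\xi_i-\xi_i')=\|y-y'\|_1+\sum_{i<j}(\omega_i-\omega_j)(g_{ij}-g'_{ij}).
$$
Every term of the last sum is nonnegative, because $\omega_i>\omega_j$ implies $y_i-y_j>y_i'-y_j'$. ∎

## IV. Formulas for the Minimum Time

**Theorem 4.1.** *There is an absolute constant $C$ such that, under* (H1)–(H3), *the following estimates hold.*

1. *The* **weak transport estimate**:
$$
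W(a,b)-2L\ \le\ \mathcal T(a,b)\ \le\ W(a,b)+C\,nL\,(L/n)^{1/12}.\tag{4}
$$
2. *The* **displacement estimate**:
$$
S(a,b)-\pi n^2\ \le\ \mathcal T(a,b)\ \le\ S(a,b)+C\,n^{11/12}L.\tag{5}
$$

*Both upper bounds are achieved with controls in $U_{\rm tug}$. The lower bounds do not require* (H3).

**Corollary 4.2.** *Consider problems satisfying* (H1)–(H3) *with $n\to\infty$ and $L=L_n$. Suppose that $\frac1n\sum_{i=1}^n\delta_{(a_i/L,\,b_i/L)}$ converges weakly to a measure $\gamma$ with marginals $\mu,\nu$. Then*
$$
\frac{\mathcal T(a,b)}{nL}\longrightarrow
\begin{cases}
\displaystyle\sup_{\psi\text{ convex, 1-Lipschitz}}\int\psi\,d(\mu-\nu)&\text{if }L/n\to0,\\[3mm]
\displaystyle\int|y-z|\,d\gamma(y,z)&\text{if }L/n\to\infty.
\end{cases}
$$
*The first limit vanishes if and only if $\mu$ precedes $\nu$ in the convex order.*

The corollary follows by dividing (4) and (5) by $nL$. Indeed, weak convergence of probability measures on $B_1$ is uniform over 1-Lipschitz test functions.

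## V. Proof of the Main Theorem

The upper bound in (4) rests on three ideas.

- A long, shallow V of barges acts as a toggle joint. A small thrust at its apex moves both arms outward.
- Repeating this stroke sends two large groups of barges in opposite directions at a small cost per barge.
- Such splittings realize the averaging in Proposition 3.1. With some barges serving as reusable counterweights, they also realize every permutation.

### A. The lower bounds

Let $\psi$ be smooth, convex and 1-Lipschitz. By (3) and (H1),
$$
\frac d{dt}\sum_{i=0}^n\psi(x_i)=\sum_i\langle\nabla\psi(x_i),u_i\rangle+\sum_{i<j}\lambda_{ij}\langle\nabla\psi(x_i)-\nabla\psi(x_j),x_i-x_j\rangle\ge-1.
$$
This is a discrete form of the known polarity between monotone maps and compressive stresses [16]. Integrate over $[0,T]$, use $|\psi(a_0)-\psi(b_0)|\le2L$, and remove the smoothness assumption by mollification. We obtain $W(a,b)\le T+2L$.

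For (5), fix a unit vector $e$, and put $\xi_i=\langle x_i,e\rangle$ and $\zeta_i=\langle u_i,e\rangle$. Take a time $t$ at which (3) holds and $\Psi\circ\xi$ is differentiable. Let $H$ be the subspace of all $y$ such that $y_i=y_j$ for every pair in contact at time $t$.

By Proposition 3.2(2), $\Psi$ takes values in $H$ near $\xi(t)$. There it is the minimizer over $H$, so it depends only on the orthogonal projection of its argument onto $H$. By (3), the vector $\dot\xi(t)-\zeta(t)$ is orthogonal to $H$. Therefore
$$
\Psi\big(\xi(t)+h\dot\xi(t)\big)=\Psi\big(\xi(t)+h\zeta(t)\big)\quad\text{for small }h.
$$
Proposition 3.2(3) now gives $\|\frac d{dt}\Psi(\xi)\|_1\le\|\zeta\|_1$. Together with Proposition 3.2(1), this yields
$$
\sum_{i=1}^n|\langle a_i-b_i,e\rangle|\le\int_0^T\sum_{i=0}^n|\langle u_i,e\rangle|\,dt+2n^2.
$$
The mean of $|\langle v,e\rangle|$ over unit vectors $e$ is $2|v|/\pi$. Averaging gives $S(a,b)\le T+\pi n^2$.

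### B. Elementary maneuvers

From now on only the tug is driven. An *arrangement* is a list of positions of the barges. It is *spaced* if its points are at least 24 apart.

Among barges that are at least 6 apart, the tug can travel between any two admissible positions in time at most $\pi/2$ times their distance. It follows the segment and goes around the unit circles about the barges, with all $\lambda_{ij}=0$. The time bounds below contain a term $O(R)$, where $R\ge1$. We therefore need not specify the tug's position in a spaced arrangement, as long as it is within $O(R)$ of the origin. Auxiliary arrangements will lie in $B_{CR}$, which affects only the constants.

**Lemma 5.1 (relocation).** *Let $x,x'$ be spaced arrangements in $B_R$ that differ only for the barges $i_1,\dots,i_m$. Then $x$ can be turned into $x'$ in time*
$$
C\Big(R+m+\sum_{l=1}^m|x_{i_l}-x'_{i_l}|+\sum_{l=2}^m|x_{i_l}-x_{i_{l-1}}|\Big).
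$$

*Proof.* First consider moving one barge over a distance $d$. Suppose that the other barges are at least 6 from each other and from both endpoints. The axis-parallel squares of side 4 centered at them are disjoint and miss the endpoints.

Follow the segment between the endpoints, going along the boundary of each square that it meets. This polygonal path stays at least 2 from the other barges. Its length and its number of corners are $O(1+d)$. The tug pushes the barge along each side at speed $1/2$ and circles it at each corner. We call this a *single move*.

In general, make three passes through the list $i_1,\dots,i_m$:

1. Move each barge to a nearest point of $12\mathbb Z^2$.
2. Move each barge to a point of $12\mathbb Z^2+(6,0)$ nearest to its destination.
3. Move each barge to its destination.

Rounding displaces a point by less than $8.5$. Thus the barges are at least 6 apart between moves, and single moves apply. The tug's travel in each pass is also bounded by the stated expression. ∎

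To *set aside* a barge means to move it to a remote spaced lot at the start of a maneuver, and from there to its final position at the end. A spaced arrangement in $B_R$ has $O(R^2)$ barges, so such a lot exists within distance $O(R)$. Setting aside costs $O(R)$ per barge.

Fix Cartesian axes. A *row* is a list $y_1,\dots,y_k$ of barge positions such that each difference $y_{j+1}-y_j$ points to the right, has length in $[1,2]$, and has slope at most $1/100$ in absolute value. Its *lift* is
$$
\hat y_j:=y_j+\big(0,\ 30+30\,(j\bmod30)\big).
$$
A *docking position* is an admissible position of the tug that touches the row and is at least as high as all its barges.

**Lemma 5.2 (forming and dissolving a row).** *Let a row lie in $B_R$. Suppose that the other barges are spaced, lie in $B_R$, and are at least 1000 from the row. Then replacing the row by its lift gives a spaced arrangement. One can pass from the lift to the row, ending at any docking position, in time $O(R)$. One can also pass from the row to the lift, starting at any docking position, in time $O(R)$.*

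*Proof.* Two lifted points whose indices differ by at least 30 are more than 29 apart horizontally. Any other two are more than 29 apart vertically. Each lifted point is more than 29 from every $y_i$, and at least 100 from the other barges. In particular, the lifted arrangement is spaced.

Form the row from left to right. When barge $j$ is to be placed, its predecessors lie in the cone
$$
y_j+\{(\xi,\zeta)\mid\xi\le0,\ |\zeta|\le|\xi|/100\}.
$$
The segment from $\hat y_j$ to $y_j+(10,0)$ stays at least 5 from this cone, and detours around lifted barges stay far from the row. A single move therefore brings the barge to $y_j+(10,0)$. Now push it to the left until it reaches $y_j$. Its distances to its predecessors decrease to their final values, which are at least 1. The tug then retraces its path and goes on to $\hat y_{j+1}$.

Dissolve the row from right to left. Let $y_j$ be its last remaining barge, and let $\mathbf n$ be the upward unit normal to $y_j-y_{j-1}$, with $\mathbf n=(0,1)$ if $j=1$. The line $y_j+\mathbb R\mathbf n$ is at least 1 from every predecessor. The tug goes around the right end to $y_j-\mathbf n$ and pushes the barge to $y_j+10\mathbf n$. A single move then brings it to $\hat y_j$.

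Each barge takes time $O(1)$, and $k=O(R)$. The tug can travel freely at height 10 above the row, and it enters or leaves a docking position vertically. ∎

**Lemma 5.3 (hauling).** *Let $0<\varepsilon\le1$ and $R\ge\varepsilon^{-2}$. Let $x,x'$ be spaced arrangements in $B_R$ that differ only for $m$ barges, each of which satisfies $|x_i-p|\le\varepsilon R$ and $|x_i'-q|\le\varepsilon R$. Then $x$ can be turned into $x'$ in time*
$$
m|p-q|+C\big(\varepsilon Rm+R+n/\varepsilon\big).
$$

*Proof.* If $|p-q|\le30\varepsilon R$, use Lemma 5.1. Otherwise every mixture of initial and final positions is spaced. Choose the axes so that $q-p$ points to the right.

Consider $\lceil\varepsilon R\rceil$ horizontal lines, 3000 apart, the first of which passes through $p$. For one of them, at most $2n/(\varepsilon R)$ barges have $x_i$ or $x_i'$ within 1000 of the line. Set these aside, at cost $O(R+n/\varepsilon)$.

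Divide the remaining cargo into at most $\varepsilon m+1$ groups, each of size $l\le\lceil1/\varepsilon\rceil$. By Lemmas 5.1 and 5.2, a group can be formed into a touching row on the chosen line, near $p$, in time $O(R+l\varepsilon R)=O(R)$.

With the tug behind the row and $u_0=(1,0)$, all $l+1$ vessels move at speed $1/(l+1)$. The multipliers in (3) are $l/(l+1),\dots,1/(l+1)$. After time $(l+1)|p-q|$, dissolve the row and deliver its barges, again in time $O(R)$. Summing over the groups proves the bound. ∎

### C. The lever

A compressed row tends to buckle, so we construct its motion backward in time, when it becomes a chain under tension. Equation (6) below is the usual tension equation of an inextensible chain; compare [17].

**Lemma 5.4 (one stroke).** *Let $0<\alpha\le10^{-3}$, and let $k,s$ be positive integers with $s\le10^{-5}\alpha^4k$. Put $e^\pm=(\pm\cos\alpha,-\sin\alpha)$. There are points $y_{-k},\dots,y_k$ with the following properties.*

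1. *The points $y_j$, $j\ne0$, form a row, and $y_0$ is a docking position for it.*
2. *For each sign, $\sum_{j=1}^k|y_{\pm j}-(j-s)e^\pm|\le\alpha sk$.*
3. *In the absence of other barges, the tug can start at $y_0$, push the barges from $y_{\pm j}$ to $je^\pm$, and end at the origin, in time $5\alpha sk$. Every vessel stays within $18s/\alpha$ of its final position.*

*Proof.* The motion will be symmetric about the vertical axis, so we describe only the right arm.

**Step 1: the backward equations.** For angles $\theta_1,\dots,\theta_k\in(0,\pi/2)$, put
$$
e_j=(\cos\theta_j,-\sin\theta_j),\qquad\delta_j=\theta_j-\theta_{j+1}\ \ (j<k),\qquad\delta_k=0.
$$
Set $\lambda_1=1$ and $\lambda_{k+1}=0$. Let $\lambda_2,\dots,\lambda_k$ minimize the strictly convex quadratic function
$$
\sum_{j=1}^k|\lambda_{j+1}e_{j+1}-\lambda_je_j|^2=\sum_{j=1}^k\Big[(\lambda_j-\lambda_{j+1})^2+2\lambda_j\lambda_{j+1}(1-\cos\delta_j)\Big].
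$$
The minimizer depends smoothly on the angles and satisfies
$$
2\lambda_j=\lambda_{j-1}\cos\delta_{j-1}+\lambda_{j+1}\cos\delta_j,\qquad2\le j\le k.\tag{6}
$$
Since $\cos\delta_j>0$, replacing each $\lambda_j$ by $|\lambda_j|$ does not increase the function. Hence $\lambda_j\ge0$. By (6), the sequence $\lambda$ is convex. Since it ends at zero, it is nonincreasing.

By (6), the minimum value is $w:=1-\lambda_2\cos\delta_1$. Testing with the linear sequence $(k+1-j)/k$ gives
$$
0\le w\le\frac1k+\sum_j\delta_j^2.\tag{7}
$$

Starting from $\theta_j(0)=\alpha$, solve
$$
\begin{aligned}
\dot\theta_1&=w\cot\theta_1-\lambda_2\sin\delta_1,\\
\dot\theta_j&=\lambda_{j-1}\sin\delta_{j-1}-\lambda_{j+1}\sin\delta_j,\qquad2\le j\le k.
\end{aligned}\tag{8}
$$
Define $y_0(0)=0$, $\dot y_0=(0,w/\sin\theta_1)$, and $y_j=y_0+e_1+\dots+e_j$. Then
$$
\dot y_j=\lambda_{j+1}e_{j+1}-\lambda_je_j,\qquad1\le j\le k.\tag{9}
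$$
To check this, take the difference of the asserted velocities of $y_j$ and $y_{j-1}$. Its component along $e_j$ vanishes by (6), or by the definition of $w$ when $j=1$. Its component along $de_j/d\theta_j$ is the right side of (8). The difference thus equals $\dot e_j$, and (9) follows by induction.

**Step 2: the arm stays nearly straight.** Put
$$
\phi_j=\theta_j-\alpha,\qquad\tau=sk,\qquad\Delta=\frac8{\alpha k}.
$$
The assumption on $s$ gives $\Delta^2\tau\le64\cdot10^{-5}\alpha^2$. Work on the maximal initial subinterval of $[0,\tau]$ on which all $|\phi_j|\le\alpha/8$ and all $|\delta_j|\le\Delta$. We will improve both bounds by a fixed factor, so that this interval is all of $[0,\tau]$.

From (8) we have
$$
\begin{aligned}
\dot\delta_1&=w\cot\theta_1-(\lambda_1+\lambda_2)\sin\delta_1+\lambda_3\sin\delta_2,\\
\dot\delta_j&=\lambda_{j-1}\sin\delta_{j-1}-(\lambda_j+\lambda_{j+1})\sin\delta_j+\lambda_{j+2}\sin\delta_{j+1},\qquad2\le j<k.
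\end{aligned}
$$
Write each $\sin\delta_j$ as a positive multiple of $\delta_j$. We get a linear system with nonnegative off-diagonal coefficients, a nonnegative source and zero initial data. Hence $\delta_j\ge0$. It follows that $\dot\theta_k\ge0$, so $0\le\phi_k\le\dots\le\phi_1$ and $\sum_j\delta_j\le\alpha/8$. By (7),
$$
w\le2/k,\qquad w\cot\theta_1\le\Delta/4.
$$

Let $\bar\delta=\max_j\delta_j$, and suppose that $\bar\delta\ge\Delta/2$. If the maximum is attained at $j=1$, then $\dot\delta_1\le\Delta/4-\sin\bar\delta<0$. If it is attained at $j\ge2$, then
$$
\dot\delta_j\le(\lambda_{j-1}-\lambda_j-\lambda_{j+1}+\lambda_{j+2})\sin\bar\delta\le2\Delta^3.
$$
Here the bracket is a sum of two second differences of $\lambda$, each at most $\Delta^2$ by (6). Consequently $\bar\delta\le\Delta/2+2\Delta^3\tau\le0.6\Delta$.

Summing (8) gives
$$
\frac d{dt}\sum_j\phi_j=w\cot\theta_1+\sum_j(\lambda_j-\lambda_{j+1})\sin\delta_j\le2\Delta,
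$$
and therefore
$$
\sum_j\phi_j\le2\Delta\tau=16s/\alpha.\tag{10}
$$
Average the inequality $\phi_1\le\phi_j+(j-1)\Delta$ over $1\le j\le\lceil\sqrt\tau\rceil$, noting that $\lceil\sqrt\tau\rceil\le k$. With (10), this yields $\phi_1\le3\Delta\sqrt\tau\le\alpha/10$. Both bounds are improved, so they hold on $[0,\tau]$.

**Step 3: the arm slides along itself.** Convexity of $\lambda$ gives $j(\lambda_j-\lambda_{j+1})\le1-\lambda_{j+1}$. Thus (8) implies
$$
\frac d{dt}\sum_j(j-1)\phi_j=\sum_j\big[\lambda_{j+1}+j(\lambda_j-\lambda_{j+1})\big]\sin\delta_j\le\sum_j\delta_j\le\frac\alpha8.
$$
Let $d_j=y_j(t)-je^+$. Since $|d_j-d_k|\le\sum_{l>j}\phi_l$, we obtain
$$
\sum_{j=1}^k|d_j-d_k|\le\alpha t/8.
$$
Summing (9) gives $\sum_{j=1}^k\dot d_j=-e_1$, and hence $|\sum_{j=1}^kd_j+te^+|\le\alpha t/8$. These two estimates yield
$$
\Big|d_k+\frac tke^+\Big|\le\frac{\alpha t}{4k},\qquad\sum_{j=1}^k\Big|d_j+\frac tke^+\Big|\le\frac{3\alpha t}8.
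$$
The points $y_j(\tau)$ and their mirror images therefore satisfy assertion 2. They satisfy assertion 1 because $\alpha\le\theta_j\le2\alpha$. By (10), we also have $|d_j|\le2s+16s/\alpha\le18s/\alpha$ for $0\le j\le k$ at all times.

**Step 4: reversing time.** Put $x(t)=y(\tau-t)$. Consecutive vessels touch, and all other pairs are at least $2\cos2\alpha>1$ apart horizontally. Thus $x(t)$ is admissible. By (9), it satisfies (3) with multipliers $\lambda_j\ge0$, with no control on the barges, and with
$$
u_0=-\big(0,\ w/\sin\theta_1+2\sin\theta_1\big),\qquad|u_0|\le\frac4{\alpha k}+4\alpha\le5\alpha.
$$
Running this motion $1/(5\alpha)$ times faster proves assertion 3. ∎

### D. The conveyor

**Lemma 5.5 (splitting).** *Let $0<\eta\le10^{-3}$ and $R\ge\eta^{-6}$. Let $x,x'$ be spaced arrangements in $B_R$ that differ only on two disjoint sets $I_+,I_-$ of $m\ge1$ barges each. Suppose that*
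$$
|x_i-p|\le\eta R,\qquad|x_i'-(p\pm v)|\le\eta R\qquad\text{for }i\in I_\pm.
$$
*Then $x$ can be turned into $x'$ in time $C(\eta Rm+\eta^{-2}R^2)$.*

*Proof.* If $|v|\le10^6\eta R$, use Lemma 5.1. Otherwise every mixture of initial and final positions is spaced. Choose coordinates with $p=0$ and $v=(|v|,0)$, and put
$$
\alpha=\eta,\qquad s=\lceil1/\eta\rceil,\qquad k=\lceil|v|\rceil=O(R).
$$
Then $10^{-5}\alpha^4k\ge10/\eta\ge s$, so Lemma 5.4 applies.

Let $Z$ be the $40\eta^{-2}$-neighborhood of the two segments $[0,ke^\pm]$. During a stroke, every moving vessel is at least 1000 from the complement of $Z$. Set aside all barges whose initial or final position lies in $Z$. There are $O(\eta^{-2}R)$ of them.

Set aside $O(\eta^{-2}R)$ more, so that the same number of barges remains in $I_+$ and $I_-$, and this number is either zero or $k+Js$ for an integer $J\ge0$. The cost so far is $O(\eta^{-2}R^2)$. If the number is zero, we are done.

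Otherwise bring $k$ barges from each of $I_\pm$ to the lifts of the points $y_{\pm1},\dots,y_{\pm k}$. This costs $O(R^2)$. Then repeat the following cycle $J$ times.

1. Form the row, perform the stroke, and dissolve the resulting row $(je^\pm)$ into its lift.
2. Apply Lemma 5.1 once to make three changes on each side:
   - The barge at the lift of $je^\pm$, $j\le k-s$, goes to the lift of $y_{\pm(j+s)}$.
   - The outer $s$ barges go to their destinations.
   - The next $s$ barges of $I_\pm$ go to the lifts of $y_{\pm1},\dots,y_{\pm s}$.

Since $\alpha s\le2$, part 1 takes time $O(R)$ by Lemmas 5.2 and 5.4.

In part 2, the barges that stay in the row move a total distance of at most $2\alpha sk+1800k=O(R)$, by Lemma 5.4(2). Each of the $4s$ entering or leaving barges moves $O(\eta R)$, because $\eta^{-2}\le\eta R$ and $|ke^\pm\mp v|\le\alpha k+1$. List the barges along the row first and the entering barges afterward. The last sum in Lemma 5.1 is then $O(R+s\eta R)=O(R)$.

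Thus each cycle takes time $O(R)$, and there are $J\le\eta m$ cycles. The last $2k$ barges are delivered by Lemma 5.1 in time $O(R^2)$. ∎

### E. The upper bounds

Put $R=10L$. We take $\varepsilon=n^{-1/12}$ for (5) and $\varepsilon=(L/n)^{1/12}$ for (4). Lemma 5.1 gives $\mathcal T\le CnL$, so in either case we may assume that $\varepsilon\le1/100$. In both cases $n\ge\varepsilon^{-12}$ and $\varepsilon L\ge1$. Cover $B_{2L}$ by $O(\varepsilon^{-2})$ square *cells* of side $\varepsilon L$.

Round the initial barge positions to $48\mathbb Z^2$ and the terminal ones to $48\mathbb Z^2+(24,0)$. Each point moves by at most 34, so the rounded points are distinct by (H3). Listing the barges cell by cell in Lemma 5.1, we can perform the first rounding and undo the second in time $O(\varepsilon nL)$. The quantities $W$ and $S$ change by $O(n)$. We may therefore work with the rounded points, which we still call $a_i,b_i$.

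We call the points of $48\mathbb Z^2+(0,24)$ *temporary sites*. Any arrangement on distinct points of these three lattices is spaced.

**Proof of the upper bound in (5).** Divide the barges into $O(\varepsilon^{-4})$ classes according to the cells of $a_i$ and $b_i$. Apply Lemma 5.3 to each class. The total time is at most
$$
S(a,b)+C\big(\varepsilon nL+\varepsilon^{-4}L+\varepsilon^{-5}n\big).
$$
Since $\varepsilon^{-6}=\sqrt n\le L$, this is at most $S(a,b)+C\varepsilon nL$.

**Proof of the upper bound in (4).** Here $n=\varepsilon^{-12}L$, and (2) gives $L\ge625\varepsilon^{-12}$. Let $K$ be the power of two in $[\varepsilon^{-2},2\varepsilon^{-2})$, and put
$$
\eta=\varepsilon^2,\qquad m=\lceil\varepsilon^6n\rceil=\lceil\varepsilon^{-6}L\rceil,\qquad M=Km.
$$
A *batch* consists of $m$ barges. A group of barges is *stationed at* $z$ if it occupies temporary sites within $\eta R$ of $z$.

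At most $M$ temporary sites will be occupied at once. A disk of radius $\eta R$ contains at least $(\eta L/4)^2$ temporary sites. By (2), this exceeds $8\varepsilon^4n\ge2M$. Hence there are always enough vacant sites to station a group at a prescribed point. All stations will lie in $B_{3L}$.

Since $\eta^{-2}L^2\le\varepsilon^2Lm$ and $L+n/\varepsilon\le C\varepsilon Lm$, Lemmas 5.3 and 5.5 give the following costs.

- **Hauling** at least one batch from within $\varepsilon R$ of $p$ to prescribed vacant sites within $\varepsilon R$ of $q$ costs at most $|p-q|+C\varepsilon L$ per barge.
- **Splitting** a group stationed at $z$ into two prescribed halves, stationed at $z\pm v$, costs at most $C\varepsilon^2L$ per barge, provided that each half contains at least one batch.

**Phase 1: reaching the terminal sites in some order.** Form $G$ disjoint groups of $M$ initial sites and $G$ disjoint groups of $M$ terminal sites, with each group inside one cell. We can do this so that the number of sites left over on each side is
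$$
n-GM\le C\varepsilon^{-2}M\le C\varepsilon^2n.
$$
Choose a site $p_g$ in each initial group and a site $q_g$ in each terminal group. The definition of $W$ gives
$$
M\,W(p,q)\le W(a,b)+C\varepsilon nL.
$$

Let $P$ be optimal for $W(p,q)$ in Proposition 3.1. By Birkhoff's theorem, $P$ is the expectation of a random permutation matrix. Following Maurey's sampling method [18], take $K$ independent such permutations $\sigma_1,\dots,\sigma_K$ and put
$$
c_g=\frac1K\sum_{j=1}^Kq_{\sigma_j(g)}.
$$
Then $\mathbb E|c_g-\sum_hP_{gh}q_h|\le2L/\sqrt K\le2\varepsilon L$. For some choice of the permutations, therefore,
$$
M\sum_g|p_g-c_g|\le W(a,b)+C\varepsilon nL.\tag{11}
$$

Process the initial groups one at a time. Haul group $g$ to the station $c_g$. For a dyadic block $D\subset\{1,\dots,K\}$, let $c_{g,D}$ be the mean of $q_{\sigma_j(g)}$ over $j\in D$. If $|D|\ge2$, this point is the midpoint of the means for the two halves of $D$. We can therefore split the $m|D|$ barges stationed there between those two points.

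After $\log_2K$ levels, one batch is stationed at $q_{\sigma_j(g)}$ for each $j$. Haul it to vacant sites of terminal group $\sigma_j(g)$. Each terminal group receives exactly $K$ batches in all, because every $\sigma_j$ is a permutation.

The cost per barge of group $g$ is at most
$$
|p_g-c_g|+C\varepsilon L+C\varepsilon^2L\log_2K\le|p_g-c_g|+C\varepsilon L.
$$
Move the leftover barges to the leftover sites at cost $O(L)$ each. By (11), Phase 1 takes time at most $W(a,b)+C\varepsilon nL$.

**Phase 2: correcting the labels.** The barges now occupy the terminal sites, possibly in the wrong order. Every permutation is a product of two involutions, since each cycle is a product of two reflections. It therefore suffices to perform any family of disjoint swaps in time $O(\varepsilon nL)$.

Order the two sites of each swap, and classify the swaps by the resulting pair of cells. There are $O(\varepsilon^{-4})$ classes. Put $l=\lceil1/\varepsilon\rceil$. In a class with fewer than $lm$ swaps, perform them one at a time by Lemma 5.1, at cost $O(L)$ each.

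For a larger class, choose sites $p,q$ in its two cells and put
$$
z_j=p+\frac jl(q-p),\qquad-1\le j\le l.
$$
Reserve $(l-1)m$ of its swaps and take one barge from each. Station these barges as $l-1$ *counterweight* batches at $z_1,\dots,z_{l-1}$. This costs $O(lmL)$.

Now take $m$ unreserved swaps. Let $X$ be their batch near $p$, and let $Y$ be their batch near $q$. Exchange the batches as follows.

1. Haul $X$ to $z_1$. For $j=1,\dots,l-1$, split at $z_j$, sending $X$ to $z_{j+1}$ and the counterweight to $z_{j-1}$. Now $X$ is at $z_l$, and the counterweights are at $z_0,\dots,z_{l-2}$.
2. Haul $Y$ to $z_{l-2}$. For $j=l-2,\dots,0$, split at $z_j$, sending $Y$ to $z_{j-1}$ and the counterweight to $z_{j+1}$. Now $Y$ is at $z_{-1}$, and the counterweights are back at $z_1,\dots,z_{l-1}$.
3. Haul $X$ and $Y$ so that each barge reaches the site vacated by its partner.

At most $(l+1)m\le M$ temporary sites are in use. The four hauls have length $O(\varepsilon L)$, and there are $2(l-1)$ splittings. The exchange therefore costs
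$$
O(\varepsilon Lm+l\varepsilon^2Lm)=O(\varepsilon Lm).
$$

Repeat it until fewer than $m$ unreserved swaps remain. Return the counterweights, and perform the remaining $O(lm)$ swaps one at a time. Summing over the classes, the total time is
$$
O\big(\varepsilon nL+\varepsilon^{-4}lmL\big)=O(\varepsilon nL).
$$
Finally, undo the rounding and move the tug to $b_0$. This completes the proof of Theorem 4.1. ∎

## VI. Marine Surface Vehicle Model with Many Vessels

We first illustrate the theorem, assuming (H1)–(H3) in each example.

**Pushing with a common velocity.** In the two-vessel example of [4], the vessels share one velocity after contact. Suppose more generally that $\lambda_{ij}>0$ implies $\dot x_i=\dot x_j$. Summing (3) over each group connected by positive multipliers gives $\sum_i|\dot x_i|\le1$. Every motion of this type therefore takes time at least $S(a,b)$.

Now let the barges fill a centered square grid of mesh 100, with the tug beside it, and let $b_i=-a_i$. Then $L\asymp\sqrt n$, $S\asymp n^{3/2}$ and $W=0$. By (4),
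$$
\mathcal T(a,b)=O(n^{35/24}).
$$
Thus motions with common velocities miss the optimum by a factor of order at least $n^{1/24}$.

**Spreading and gathering.** Suppose that $\sum_{i=1}^na_i=0$ and $b_i=\kappa a_i+v$ with $\kappa\ge1$. Then $W=n|v|$. A linear test function gives the lower bound, and the matrix with entries $\kappa^{-1}\delta_{ij}+(1-\kappa^{-1})/n$ gives the upper bound. So for $L=o(n)$ only the translation contributes to the leading term. For a contraction $b_i=\kappa a_i$ with $0<\kappa<1$, the test function $|\cdot|$ gives $W=S$, and the full displacement is paid for.

**The threshold.** Let two equal groups of barges, at distance of order $L$, exchange their sites. Then $W=0$ and $S\ge cnL$ for a fixed $c>0$. Take $L=\kappa n$. For large fixed $\kappa$, (5) shows that the first formula of Corollary 4.2 fails. For small fixed $\kappa$, (4) shows that the second fails. The transition between the formulas therefore occurs at $L\asymp n$.

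We next turn to a free-time Mayer problem of the kind posed in [4]. Let $f$ be continuous on $B_1$. Denote by $V_n$ the infimum of
$$
\frac1n\sum_{i=1}^nf\big(x_i(T)/L\big)+\frac T{nL}
$$
over the processes that start at $a$ and end with all vessels in $B_L$. Define
$$
\check f(y)=\min_{z\in B_1}\big(f(z)+|y-z|\big),\qquad
\hat f(y)=\min_\nu\Big(\int f\,d\nu+|y-\bar\nu|\Big).
$$
Here $\nu$ runs over the probability measures on $B_1$, and $\bar\nu$ is its mean. The function $\check f$ is the largest 1-Lipschitz minorant of $f$, and $\hat f$ is the largest *convex* 1-Lipschitz minorant.

**Corollary 6.1.** *Assume* (H1), *and assume* (H2) *and* (H3) *for the initial configurations. Let $n\to\infty$ and $L/\sqrt n\to\infty$. Then*
$$
V_n=\frac1n\sum_{i=1}^n\hat f(a_i/L)+o(1)\quad\text{if }L/n\to0,
$$
$$
V_n=\frac1n\sum_{i=1}^n\check f(a_i/L)+o(1)\quad\text{if }L/n\to\infty.
$$

*Proof.* The lower bounds of Theorem 4.1 need no separation. They give "$\ge$" in both cases; in the first, use the test function $L\hat f(\cdot/L)$.

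For "$\le$" in the second case, let $z_i$ attain $\check f(a_i/L)$.

In the first case, let $\nu_i$ attain $\hat f(a_i/L)$, and sample $z_i$ independently from $\nu_i$. Apply Chebyshev's inequality on finite partitions of $B_1$ into small sets. It shows that, for suitable outcomes, the Kantorovich distance between $\frac1n\sum_i\delta_{z_i}$ and $\frac1n\sum_i\nu_i$ tends to zero. Jensen's inequality then gives
$$
\frac1n\sum_if(z_i)+\frac{W(a,Lz)}{nL}\le\frac1n\sum_i\hat f(a_i/L)+o(1).
$$

In either case, replace the points $Lz_i$ by distinct points of $100\mathbb Z^2\cap B_L$ at distance $O(\sqrt n)=o(L)$. Choose one more such lattice point for the tug. This terminal configuration satisfies (H2) and (H3), so the upper bounds of Theorem 4.1 finish the proof. ∎

The quadratic cost of [4], with a time penalty added, corresponds to $f(y)=|y|^2/(2\rho)$ with $0<\rho\le1$. Here $\hat f=\check f$. In both regimes it is asymptotically optimal to haul the barges outside $B_{\rho L}$ radially to its boundary.

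The regimes can differ for nonconvex costs. For $f(y)=1-|y|$, which rewards clearing the basin, we have $\check f=f$ but $\hat f=0$ on $B_1$.

## VII. Concluding Remarks

For equal disks with well-separated endpoints, we have determined the minimum time up to $o(nL)$ on both sides of the scale $L\asymp n$. To this order, one tug performs as well as a fleet that can distribute the same total thrust freely. For $L=o(n)$, the inequalities obtained from convex test functions are the only obstruction at leading order.

The trajectories constructed here are exact open-loop solutions of the frictionless model. We claim no robustness for them, since compressed rows are prone to buckling. The separation constant 100 and the exponent $1/12$ have not been optimized.

Three questions remain open.

1. Does $\mathcal T/(nL)$ converge when $L/n$ tends to a positive constant, and to what?
2. Do the formulas extend to closely packed endpoints and to unequal radii?
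3. What is the true cost of relabeling? Contact forces do no work, so $\|\dot x\|\le\|u\|\le1$ and $\mathcal T\ge\|a-b\|$. For the reflected grid of Section VI, the minimum time therefore lies between $cn$ and $Cn^{35/24}$.

## References

[1] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations* 26 (1977), 347–374.

[2] B. Maury and J. Venel, A discrete contact model for crowd motion, *ESAIM Math. Model. Numer. Anal.* 45 (2011), 145–168.

[3] R. Hedjar and M. Bounkhel, An automatic collision avoidance algorithm for multiple marine surface vehicles, *Int. J. Appl. Math. Comput. Sci.* 29 (2019), 759–768.

[4] T. H. Cao, N. T. Khalil, B. S. Mordukhovich, D. Nguyen, T. Nguyen and F. L. Pereira, Optimization of controlled free-time sweeping processes with applications to marine surface vehicle modeling, arXiv:2105.03490.

[5] G. Colombo, B. S. Mordukhovich, D. Nguyen and T. Nguyen, Discrete approximations and optimality conditions for controlled free-time sweeping processes, arXiv:2310.10782.

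[6] T. H. Cao, B. S. Mordukhovich, D. Nguyen, T. Nguyen and N. N. Thieu, Optimal control of nonconvex sweeping processes with variable time via finite-difference approximations, arXiv:2503.00667.

[7] T. H. Cao, B. S. Mordukhovich, T. Nguyen and T. Phung, Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327.

[8] P. Bettiol, J. Rouot and P. Bruneau, Necessary conditions for free end-time sweeping process problems, arXiv:2610.09750.

[9] G. Colombo and M. Palladino, The minimum time function for the controlled Moreau's sweeping process, *SIAM J. Control Optim.* 54 (2016); arXiv:2003.14060.

[10] T. H. Cao and B. S. Mordukhovich, Optimality conditions for a controlled sweeping process with applications to the crowd motion model, arXiv:1511.08923.

[11] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch, arXiv:1801.01689.

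[12] A. Bressan, M. Mazzola and K. T. Nguyen, Approximation of sweeping processes and controllability for a set-valued evolution, *SIAM J. Control Optim.* 57 (2019).

[13] J. F. Edmond and L. Thibault, Relaxation of an optimal control problem involving a perturbed sweeping process, *Math. Program.* 104 (2005), 347–373.

[14] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, Kantorovich duality for general transport costs and applications, *J. Funct. Anal.* 273 (2017), 3327–3405.

[15] T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert, Clusterpath: an algorithm for clustering using convex fusion penalties, *Proc. ICML*, 2011.

[16] F. Cavalletti and M. Westdickenberg, The polar cone of the set of monotone maps, *Proc. Amer. Math. Soc.* 143 (2015), 781–787.

[17] S. C. Preston, The motion of whips and chains, *J. Differential Equations* 251 (2011), 504–550.

[18] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
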